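# Strong Invariance from Subfamilies of Control Barrier Functions: A Helly-Type Theorem and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe set is often an intersection of many sets, and one would like to certify it by examining only a few of them at a time. We study this question for locally Lipschitz control-affine systems with $m$ inputs in a compact polytope, and for compact sets defined by $\mathcal C^{1,1}$ barrier functions. Suppose that any $m$ of the functions can be made to decrease strictly wherever they vanish together, and that any $m+1$ of the sets have a controlled invariant intersection. We prove that a set-valued feedback then renders the whole intersection strongly invariant, with no further transversality assumption. Neither number can be lowered. If strictness is known only for $m-1$ functions at a time, every proper subfamily of an arbitrarily large family can be controlled invariant while every trajectory leaves the whole intersection. If it is known only for $m-2$ functions, then even transversality and invariance of all subfamilies up to any fixed size are insufficient in large state dimension. In particular, for individually strict and pairwise transversal barrier functions, invariance of subfamilies of bounded size guarantees invariance of the intersection if and only if $m=1$.

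## I. Introduction

An autonomous system usually has to respect many state constraints with only a few actuators. Control barrier functions (CBFs) turn each constraint into a linear inequality on the input [2], and nonsmooth compositions allow several constraints to be treated together [3]. The functions are commonly designed one at a time, so their joint validity has to be established afterwards.

Joint feasibility of CBF inequalities has been studied for single-input systems [4], by sampling the state space [5], for box constraints on outputs [6], and by vertex certificates [7]. The authors in [8] show that two valid CBFs need not define a controlled invariant intersection, and give a remedy based on a pairwise angle condition and a reduced input set. Passing from feasibility to invariance takes a further step. In [9], for example, the inequalities are either imposed on an outer neighborhood of the set, or imposed on its boundary together with a transversality condition.

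Usevitch, Garg, and Panagou [1] proposed a particularly economical certificate: each function should be a *strict* CBF, and each *pair* of sets should be transversal. This suggests a general question. Which conditions on small subfamilies imply invariance of the whole intersection?

Helly's theorem [10] gives a first answer for a system with $m$ inputs. If any $m+1$ active barrier functions can be decreased strictly, then so can all of them, and invariance follows. For non-strict inequalities, however, Helly's theorem only produces a velocity in the intersection of the tangent cones. This velocity need not be tangent to the intersection of the sets.

Our first contribution is an invariance theorem that does not need this tangency. Strictness of any $m$ functions and controlled invariance of any $m+1$ sets imply strong invariance of the intersection under a set-valued feedback (Theorem 2). The theorem covers intersections that pinch to a point, including some that no Lipschitz feedback renders invariant.

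Our second contribution is a pair of lower bounds. With strictness of order $m-1$, it is not enough to check every proper subfamily, even if any $m$ sets are transversal and the state dimension is $m+2$ (Theorem 3). With strictness of order $m-2$, no fixed orders of transversality and invariance suffice when the state dimension is unrestricted (Theorem 4). Consequently, the hypotheses of [1] can be completed by an invariance test on subfamilies of bounded size exactly when $m=1$. One range of the three orders remains undecided, and is identified in Corollary 1.

## II. Notation

We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. Norms are Euclidean, $\operatorname{co}$ is the convex hull, and $d_D$ is the distance to a set $D$. The contingent cone of $D$ at $x\in D$ is
$$T^B_D(x)=\{v:\liminf_{t\downarrow0}d_D(x+tv)/t=0\}.$$
The letter $C$ denotes positive constants that may change from line to line.

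The unit vectors $p_0,\dots,p_m\in\mathbb R^m$ are the vertices of a regular simplex. Thus $\sum_i p_i=0$, $\langle p_i,p_l\rangle=-1/m$ for $i\ne l$, and any $m$ vertices are linearly independent. We rotate the simplex so that any $m-1$ vertices remain independent after their first coordinates are deleted. A generic rotation has this property.

## III. Problem Formulation

We study the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m, \tag{1}$$
together with a family of functions $h_1,\dots,h_N$. A *trajectory* is a solution of (1) under a measurable input. The regularity assumptions are those of [1].

**Assumption 1.** The maps $f,g$ are locally Lipschitz, and $\mathcal U$ is a compact convex polytope with nonempty interior.

**Assumption 2.** Each $h_i$ has a locally Lipschitz gradient, and each $S_i=\{h_i\le0\}$ is compact.

For nonempty $J\subseteq[N]$ put
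$$S_J=\bigcap_{i\in J}S_i,\qquad Z_J=\{x:h_i(x)=0\ \ \forall i\in J\}.$$
Write $S=S_{[N]}$ and $\dot h_i(x,u)=L_fh_i(x)+L_gh_i(x)u$.

A set is *controlled invariant* if from each of its points some trajectory stays in it for all $t\ge0$. It is *strongly invariant* for a differential inclusion if every solution that starts in it stays in it.

**Definition 1.** An index set $J$ is *strict at* $x$ if some $u\in\mathcal U$ satisfies $\dot h_i(x,u)<0$ for all $i\in J$. It is *transversal at* $x$ if $0\notin\operatorname{co}\{\nabla h_i(x):i\in J\}$. The family is

- *$s$-strict* if every $J$ with $1\le|J|\le s$ is strict at every point of $Z_J$;
- *$r$-transversal* if every $J$ with $1\le |J|\le r$ is transversal at every point of $Z_J$;
- *$k$-invariant* if $S_J$ is controlled invariant whenever $1\le|J|\le k$.

In this terminology, [1] considers families that are $1$-strict and $2$-transversal.

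We use Helly's theorem in the following form: finitely many convex subsets of $\mathbb R^m$ have a common point if every subfamily of at most $m+1$ of them does. We also use the viability theorem.

**Theorem 1** (see [11], [12]). *A compact set $D$ is controlled invariant if and only if, for every $x\in D$, some $u\in\mathcal U$ satisfies*
$$f(x)+g(x)u\in T^B_D(x). \tag{2}$$
*Such a $u$ exists at every point from which some trajectory stays in $D$ for a positive time.*

**Lemma 1.** *Let $x\in S_J$ and $A=\{i\in J:h_i(x)=0\}$. If (2) holds for $D=S_J$, then $\dot h_i(x,u)\le0$ for all $i\in A$. The converse holds if $A$ is empty or transversal at $x$.*

*Proof.* The first assertion follows by first-order expansion. For the converse, separation gives $d$ with $\langle\nabla h_i(x),d\rangle<0$ for all $i\in A$. Then $f(x)+g(x)u+\varepsilon d\in T^B_{S_J}(x)$ for every $\varepsilon>0$, and this cone is closed. ∎

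Strictness at a point implies transversality there. Hence an $s$-strict family is $s$-transversal and $s$-invariant.

We call a triple $(s,r,k)$ with $r,k\ge s\ge0$ *sufficient for $m$ inputs* if every $s$-strict, $r$-transversal, $k$-invariant family has a controlled invariant intersection. This is required for all $n$, all $N$, and all data satisfying Assumptions 1 and 2. Our objective is to find the sufficient triples.

## IV. Main Results

### A. Invariance under Strictness of Order $m$

Let $H=\max_i h_i$ and $I(x)=\{i:h_i(x)=H(x)\}$. The feedback will decrease $H$ outside $S$ whenever this is possible. The two lemmas below bound $H$ at the points where it is impossible. In both lemmas the family is $m$-strict and $(m+1)$-invariant.

We call $J$ *critical at* $x_0$ if $|J|=m+1$, $x_0\in Z_J$, and $J$ is not strict at $x_0$.

**Lemma 2.** *Let $J$ be critical at $x_0$, and put $a_i=L_gh_i(x_0)$. The linear relations among the $a_i$, $i\in J$, are exactly the multiples of one relation $\sum_i\lambda_ia_i=0$ in which every $\lambda_i>0$.*

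*Proof.* The convex set $\{(\dot h_i(x_0,u))_{i\in J}:u\in\mathcal U\}$ misses the open negative orthant. Hence some nonzero $\lambda\ge0$ satisfies
$$\sum_{i\in J}\lambda_i\dot h_i(x_0,u)\ge0\qquad\forall u\in\mathcal U. \tag{3}$$
By $m$-strictness, a nonzero nonnegative vector satisfying (3) has no zero entry.

Since $S_J$ is controlled invariant, some input makes all $\dot h_i(x_0,\cdot)$, $i\in J$, nonpositive. By (3), it makes all of them zero.

Now let $\sum_i\mu_ia_i=0$ with $\mu\ne0$. Such a relation exists because $|J|>m$. The function $\sum_i\mu_i\dot h_i(x_0,\cdot)$ is constant, and therefore zero. For a suitable real $t$, the vector $\lambda-t\mu$ is nonnegative and has a zero entry. It satisfies (3), so $\lambda=t\mu$. ∎

The next lemma constructs a function whose growth is controlled under *every* input. The functions attached to different critical sets therefore do not compete for the actuators.

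**Lemma 3.** *Let $J$ be critical at $x_0$. There are a neighborhood $W$ of $x_0$ and a Lipschitz function $\rho_J:W\to[0,\infty)$ such that $\rho_J(x_0)=0$ and*

*(a) $\min_{i\in J}h_i\le\rho_J$ on $W$;*

*(b) $\frac{d}{dt}\rho_J\le C(\rho_J+H_+)$ almost everywhere along every trajectory in $W$.*

*Proof.* Relabel $J$ as $\{0,\dots,m\}$ and put $w=(h_1,\dots,h_m)$. By Lemma 2, the matrix $L_gw(x_0)$ is invertible. Choose $\Pi\in\mathbb R^{(n-m)\times n}$ whose kernel is the range of $g(x_0)$, and put $y=\Pi(x-x_0)$. Then $(y,w)$ are $\mathcal C^1$ coordinates near $x_0$.

Eliminating $u$ shows that every trajectory satisfies
$$\dot y=F(y,w)+G(y,w)\dot w,$$
where $G=\Pi g\,(L_gw)^{-1}$ and $F=\Pi f-G\,L_fw$. Both maps are Lipschitz, and $G(0,0)=0$.

As in the Goh transformation [13], we remove $\dot w$ by setting
$$\pi(x)=y-G(y,w)w.$$
Then $\frac d{dt}\pi=F-(\frac d{dt}G)w$. Velocities are uniformly bounded near $x_0$, so almost everywhere
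$$\Big\|\frac d{dt}\pi-F(\pi,0)\Big\|\le C\|w\|. \tag{4}$$

Put $\varphi(y)=h_0(y,0)$. At $x_0$, the coordinate vectors $\partial/\partial w_i$ are the columns of $g(L_gw)^{-1}$. Lemma 2 therefore gives $\partial h_0/\partial w_i=-\lambda_i/\lambda_0$ there. Integrating the differential of $h_0$ along the segment from $(\pi(x),0)$ to $(y,w)$, whose direction is $(Gw,w)$, yields
$$\varphi(\pi(x))=h_0(x)+\sum_{i=1}^m\beta_i(x)h_i(x), \tag{5}$$
where $\beta_i(x)\to\lambda_i/\lambda_0>0$ as $x\to x_0$.

Fix a small $\varepsilon>0$ and let
$$D=\{y:\|y\|\le\varepsilon,\ \varphi(y)\le0\}.$$
Note that $0\in D$. Let $W'$ be an open neighborhood of $x_0$ on which (4) and (5) hold, $\|\pi\|<\varepsilon$, and the $\beta_i$ lie between two positive constants. Define $\rho_J=\Lambda\,d_D\circ\pi$, where $\Lambda>0$ is a Lipschitz constant of $\varphi$.

If $\min_{i\in J}h_i(x)>0$, then (5) gives $h_0(x)\le\varphi(\pi(x))\le\rho_J(x)$. This proves (a).

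To prove (b), let $\bar y\in D$ with $(\bar y,0)\in W'$. This point lies in $S_J$, so some trajectory $\bar x(\cdot)$ starting from it stays in $S_J$. By (5), $\pi(\bar x(t))\in D$ for small $t$. Along this trajectory $w=O(t)$, so (4) gives
$$\pi(\bar x(t))=\bar y+tF(\bar y,0)+O(t^2).$$
Consequently, whenever $\bar y$ is a nearest point of $D$ to a vector $v$,
$$\langle v-\bar y,F(\bar y,0)\rangle\le0. \tag{6}$$

Choose $W\subseteq W'$ so small that $(\bar y,0)\in W'$ for every nearest point $\bar y$ to $\pi(x)$, $x\in W$. This is possible because $\|\bar y\|\le2\|\pi(x)\|$.

Consider any trajectory in $W$, and a time at which (4) holds and $\delta=d_D(\pi(x(t)))$ is differentiable. If $\delta=0$, then $\dot\delta=0$. If $\delta>0$, then (4) and (6) give
$$\dot\delta\le\frac{\langle\pi-\bar y,\dot\pi\rangle}{\delta}\le C(\delta+\|w\|).$$
In this case $\varphi(\pi)>0$. Since every $h_i\le H$, identity (5) forces $H>0$ and $h_i\ge-CH$ for all $i\in J$. Thus $\|w\|\le CH$, and (b) follows. ∎

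**Theorem 2.** *Under Assumptions 1 and 2, let the family be $m$-strict and $(m+1)$-invariant. There is an upper semicontinuous map $K$ with nonempty compact convex values $K(x)\subseteq\mathcal U$ such that $S$ is strongly invariant for*
$$\dot x\in f(x)+g(x)K(x). \tag{7}$$
*Solutions from $S$ exist for all $t\ge0$. In particular, $S$ is controlled invariant.*

*Proof.* Let
$$O=\{x:H(x)>0\text{ and }I(x)\text{ is strict at }x\}.$$
For $x'$ near $x$ we have $I(x')\subseteq I(x)$. An input that witnesses $x\in O$ therefore works on a neighborhood of $x$, and $O$ is open. A partition of unity, as in [14], gives a smooth map $\bar u:O\to\mathcal U$ with $\dot h_i(x,\bar u(x))<0$ for all $i\in I(x)$.

Put $K=\{\bar u\}$ on $O$ and $K=\mathcal U$ elsewhere. This map is upper semicontinuous. Hence (7) has local solutions, they extend while they remain bounded, and they are trajectories of (1) [12].

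It suffices to show that a solution starting at $x_0\in S$ stays in $S$ for a positive time. We may assume $H(x_0)=0$. Near $x_0$ define
$$V=\max\big(\{0,H\}\cup\{\rho_J:J\text{ critical at }x_0\}\big).$$
Restrict to a neighborhood on which $I(x)\subseteq I(x_0)$ and every index set that is strict at $x_0$ remains strict.

Suppose $H(x)>0$ and $x\notin O$. Apply Helly's theorem to the convex sets $\{u\in\mathcal U:\dot h_i(x,u)<0\}$, $i\in I(x)$. It gives $J\subseteq I(x)$ with $|J|\le m+1$ that is not strict at $x$. This $J$ is not strict at $x_0$ either, so $m$-strictness makes it critical at $x_0$. Lemma 3(a) now gives $H(x)\le\rho_J(x)$.

Two Lipschitz functions of time have the same derivative at almost every time at which they agree. Along the solution, one of the following therefore holds at almost every time.

- $V=0$, and $\dot V=0$.
- $V=\rho_J$ for some $J$, and $\dot V\le CV$ by Lemma 3(b).
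- $V=H>0$ exceeds every $\rho_J$. Then $x\in O$ by the preceding paragraph, and $\dot V<0$.

Since $V(x_0)=0$, Gronwall's inequality gives $V\equiv0$ while the solution is in this neighborhood. Thus $H\le0$ there. Compactness of $S$ gives existence for all time. ∎

The map $K$ cannot in general be chosen locally Lipschitz, as it is in [1].

**Example 1.** Let $\dot\xi=1-\xi$, $\dot z=u\in[-1,1]$, and
$$h_\pm=(z\mp1)^2-1+\varepsilon\xi^2(\xi^2-4).$$
For small $\varepsilon>0$ the family is $1$-strict: the input term dominates on $\{h_\pm=0,\ |\xi|\le3\}$, and $u=0$ works for $|\xi|\ge3$. Both functions vanish only at points of $[-2,2]\times\{0\}\subset S$, and this segment is invariant under $u=0$. The family is therefore $2$-invariant.

The section of $S$ is a nondegenerate interval at $\xi=-1$ and a single point at $\xi=0$. Distinct safe trajectories must merge, which is impossible under a locally Lipschitz feedback. A locally Lipschitz $K$ with nonempty compact convex values would provide such a feedback through its Steiner point.

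The usual simplex configuration for Helly's theorem shows that the number $m+1$ is optimal.

**Example 2.** Let $x=(\xi,z)\in\mathbb R\times\mathbb R^m$, $\dot x=(1,u)-x$, and $\mathcal U=[-1,1]^m$. With $a=(1-\frac1{2m^2})^{1/2}$, consider the balls defined by
$$h_i=\xi^2+\|z\|^2-2\langle p_i,z\rangle-a^2,\qquad i=0,\dots,m.$$
For $i\ne l$ we have $h_i(1,-p_l/m)=-\frac1{2m^2}$. By convexity, $u=-p_l/m$ gives $\dot h_i<0$ on $\{h_i=0\}$. The family is thus $m$-strict, and hence $m$-invariant.

All $m+1$ functions vanish only at $(\pm a,0)$, where their gradients are independent. So the family is transversal of every order.

Averaging the $h_i$ shows that $\xi\le a<1$ on $S$. Hence $\dot\xi\ge1-a$ on $S$, and every trajectory leaves this nonempty set.

### B. Failure under Strictness of Order $m-1$

We now construct a safe set that funnels all trajectories into a junction with $q$ exits. Each of $q$ constraints closes one exit, so removing any of them reopens a safe route.

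The junction lies in a plane with dynamics $\dot\xi=(1,u_1)-\xi$. Let $q\ge2$ and $b,c,\phi_1,\dots,\phi_q\in\mathcal C^\infty(\mathbb R^2)$, where $|c|\le b$ and $b$ vanishes exactly at the origin. Call $u_1\in[-1,1]$ *neutral* at $\xi$ if $b(\xi)u_1=c(\xi)$. For $A\subseteq[q]$, put $E_A=\{\xi:\phi_j(\xi)\le0\ \forall j\in A\}$. We require the following properties.

- **(P1)** Each $\phi_j$ tends to $\infty$ at infinity. Outside some disc, $\dot\phi_j<0$ for all $|u_1|\le1$.
- **(P2)** $\|\nabla\phi_j\|=O(b)$ at the origin.
- **(P3)** If $\emptyset\ne A\subsetneq[q]$, then from each point of $E_A$ some trajectory with neutral input stays in $E_A$ for a positive time.

Choose a smooth $\phi_0\ge0$ that vanishes near the compact set $\bigcup_{j\ge1}\{\phi_j\le0\}$ and equals $\|\xi\|^2$ far away. On $\mathbb R^2\times\mathbb R^m$, with $\mathcal U=[-2,2]^m$, consider
$$\dot\xi=(1,u_1)-\xi,\qquad \dot z_1=(b(\xi)+\|z\|^2)u_1-c(\xi),\qquad \dot z_l=u_l\quad(l\ge2). \tag{8}$$
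Define $N=m+q$ functions by
$$\begin{aligned}h_i&=\|z-p_i\|^2-1+\varepsilon\phi_0(\xi),&&i\in[m],\\ h_{m+j}&=\|z-p_0\|^2-1+\varepsilon\phi_j(\xi),&&j\in[q].\end{aligned} \tag{9}$$
We call the simplex vertex appearing in a function its *center*.

**Lemma 4.** *Assume (P1)–(P3). For small $\varepsilon>0$, the family (9) satisfies Assumption 2 and is $(m-1)$-strict, $m$-transversal, and $(N-1)$-invariant. Moreover,*
$$E_{[q]}\times\{0\}\subseteq S\subseteq E_{[q]}\times\mathbb R^m. \tag{10}$$

*Proof.* Compactness follows from (P1). The inclusions (10) follow from the choice of $\phi_0$ and the identity
$$h_1+\dots+h_m+h_{m+j}=(m+1)\|z\|^2+\varepsilon(m\phi_0+\phi_j). \tag{11}$$

Let $x=(\xi,z)\in Z_J$, and suppose that some $p_l$ is not the center of any member of $J$. We claim that $J$ is strict at $x$ if $x\ne0$.

Fix $R$ so that the decrease in (P1) holds for $\phi_0,\dots,\phi_q$ when $\|\xi\|\ge R$. At such points an input with $|u_1|\le1$ gives $\dot z=0$, and the claim follows.

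For $\|\xi\|\le R$, put $\tau=\min\{b+\|z\|^2,1\}>0$. Every velocity $\dot z$ of norm at most $\tau$ is admissible. By (P2), $|\dot\phi_j|\le C\tau$ for all inputs and all $j\ge0$. Take $\varepsilon$ so small that $\varepsilon|\phi_j|\le\frac1{2m^2}$ on this disc.

Let $z^*=-p_l/m$. Every center $p_i$ occurring in $J$ satisfies
$$\|z^*-p_i\|^2=1-\frac1{m^2},\qquad \big|\|z-p_i\|^2-1\big|\le\frac1{2m^2}.$$
Hence $\|z^*-z\|\le3$, and convexity gives $2\langle z-p_i,z^*-z\rangle\le-\frac1{2m^2}$. Choosing $\dot z=\tau(z^*-z)/3$ bounds the derivative of every member of $J$ by
$$\tau\Big(C\varepsilon-\frac1{6m^2}\Big).$$
This is negative for small $\varepsilon$, which proves the claim.

At $x=0$, a function with center $p_i$ has gradient $(0,-2p_i)$. A set $J$ that omits a center is therefore transversal at $0$, and $u=0$ makes all its derivatives zero. If $|J|\le m-1$, the inputs $u_2,\dots,u_m$ can make all of them negative, by our choice of rotation. This proves $(m-1)$-strictness and $m$-transversality.

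Finally, let $\emptyset\ne J\subsetneq[N]$ and $x\in S_J$. If the members of $J$ that vanish at $x$ omit a center, the preceding paragraphs and Lemma 1 give (2).

Otherwise $J=[m]\cup(m+A)$ with $\emptyset\ne A\subsetneq[q]$, and $h_1=\dots=h_m=h_{m+j}=0$ at $x$ for some $j\in A$. By (11), $\phi_j(\xi)\le0$. Thus $\phi_0(\xi)=0$ and $\|z\|^2\le C\varepsilon$. The equations $\|z-p_i\|=1$, $i\in[m]$, have only the solutions $0$ and $-2p_0/m$. For small $\varepsilon$ we conclude that $z=0$, and hence $\xi\in E_A$.

The trajectory supplied by (P3), with $u_2=\dots=u_m=0$, keeps $z=0$ and stays in $S_J$ for a positive time. Theorem 1 now shows that $S_J$ is controlled invariant. ∎

**Theorem 3.** *For every $m\ge1$ there is a $\mathcal C^\infty$ system on $\mathbb R^{m+2}$ with $m$ inputs and the following property. For every $N\ge m+2$ there is a family of $N$ smooth functions, satisfying Assumptions 1 and 2, that is $(m-1)$-strict, $m$-transversal, and $(N-1)$-invariant. Its intersection $S$ has nonempty interior, and every trajectory starting in $S$ leaves $S$ in finite time.*

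*Proof.* Let $\mu$ be a smooth function on the unit circle with $|\mu|\le1$ and $\mu=\xi_2/\xi_1$ where $|\xi_2|\le|\xi_1|/2$. Put
$$b=e^{-1/\|\xi\|^2},\qquad c=b\,\mu(\xi/\|\xi\|),$$
both extended by zero at the origin. These functions are smooth and do not depend on $N$.

Let $q=N-m$, and choose distinct slopes $a_1,\dots,a_q\in[-\frac12,\frac12]$. Choose smooth functions $\omega_j$ on the circle that are

- negative on the open arc $|\xi_2|<-\xi_1/2$;
- zero at the endpoints of this arc and in the directions $(1,a_l)$, $l\ne j$;
- positive elsewhere.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,2]$ and $\chi(t)=t$ for $t\ge3$. Define
$$\phi_j=b^2\big(\omega_j(\xi/\|\xi\|)+\chi(\|\xi\|^2)\big),\qquad\phi_j(0)=0.$$
At infinity $\nabla\phi_j=2\xi+O(\|\xi\|^{-1})$, which gives (P1). At the origin $\nabla\phi_j=O(b^2\|\xi\|^{-3})$, which gives (P2).

For nonempty $A$, the set $E_A$ is a union of segments issuing from the origin, each of length at least $\sqrt2$. Their directions are $-(1,a)$ with $|a|\le\frac12$, and $(1,a_l)$ with $l\notin A$.

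On the line through the origin with slope $a\in[-\frac12,\frac12]$, the constant input $u_1=a$ is neutral and moves the state along the line toward $(1,a)$. This proves (P3) at nonzero points. At the origin, use $u_1=a_l$ for any $l\notin A$. Hence Lemma 4 applies.

Since $E_{[q]}\subseteq\{\xi_1\le0\}$, we have $\xi_1\le0$ and $\dot\xi_1\ge1$ on $S$. Every trajectory therefore leaves $S$. All functions (9) are negative at $\xi=(-1,0)$, $z=-tp_0$ for small $t>0$, so $S$ has nonempty interior. ∎

The loss of invariance does not depend on flat functions.

**Example 3.** Take $b=\|\xi\|^2$ and $c=2\xi_1\xi_2$, so that $f$ and $g$ in (8) are quadratic. Put
$$P=\big(\xi_2(1-\xi_1),\ \xi_1^2-\xi_2^2\big),\qquad \Delta=b-2\xi_1,\qquad\Theta=\Delta^2+2(1-\xi_1)^2-2.$$
Away from the origin, the neutral input gives
$$\dot P=\Big(\frac{2\xi_1}b-2\Big)P,\qquad \dot\Theta=-4(\Delta+1)(1-\xi_1)^2-\frac{4\xi_2^2\Delta^2}b\le0.$$
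Let $n_1,\dots,n_q$ be unit vectors at successive angles $\pi/q$, all with nonzero second coordinate. Define
$$Q_j=\langle P,n_j\rangle^2-\cos^2(\pi/q)\|P\|^2,\qquad \phi_j=b\,(Q_j+\|P\|^2\Theta).$$
Each $\phi_j$ has degree ten, has a positive definite leading form, and is $O(\|\xi\|^4)$ at the origin. This gives (P1) and (P2).

Neutral motion only rescales $P$ and does not increase $\Theta$, which gives (P3) away from the origin. For $l\notin A$, the conic $\{P\in\mathbb Rn_l\}$ is a smooth graph over $\xi_1$ near the origin. It is tangent to the neutral field elsewhere, so it carries a neutral trajectory from the origin. On this trajectory $\Theta\le0$ and $Q_j\le0$ for $j\in A$. Thus (P3) holds.

Finally, $\max_jQ_j\ge\|P\|^2/C$, $\Theta(0)=0$, and the origin is an isolated zero of $P$. The origin is therefore isolated in $E_{[q]}$, and $S$ is not controlled invariant by (10). Near $S$, all the barrier functions are polynomials of degree at most ten, however large $N$ is.

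### C. Failure under Transversality of Any Fixed Order

One might hope to compensate for missing strictness by checking transversality of larger subfamilies. To rule this out, we use the cyclic constraints
$$z_j+\sigma_j\le0,\qquad z_{j+1}\le2z_j,\qquad j\in\mathbb Z/q\mathbb Z. \tag{12}$$
The second group implies $z_j\le2^qz_j$, and hence $z\ge0$. So (12) has no solution when $\sum_j\sigma_j>0$.

The three constraints that involve only $z_j$ and $z_{j+1}$ can be active together only if $\sigma_{j+1}=2\sigma_j$. We will make (12) unsolvable through a sequence of moves. Each move creates a conflict in at most one such triple, and only away from the corresponding hyperplane.

Let $q\ge3$, let $e_j$ be the standard basis of $\mathbb R^q$, let $\mathbf 1=\sum_je_j$, and let $\mathcal Y=\mathbf 1^\perp$. The following lemma describes one cycle of moves and is proved in the Appendix.

**Lemma 5.** *There are $\kappa>1$, an integer $L$, constants $c_0,C_0>0$, and a smooth map $\Sigma:[0,L]\times\mathcal Y\to\mathbb R^q$ with the following properties.*

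*(a) $\sum_j\Sigma_j>0$ everywhere, and $\Sigma(L,Y)=\kappa^3\Sigma(0,Y/\kappa)$.*

*(b) $\partial_\theta\Sigma=0$ for $\theta$ near the integers. Outside a fixed ball, $\Sigma(\theta,Y)=\Sigma_\infty(Y)$, where $\Sigma_\infty\in\mathcal C^2$ is positively homogeneous of degree three.*

*(c) Each interval $[l-1,l]$, $l\in[L]$, has an associated vector $d\in\mathcal Y$ and index $j$. At each $(\theta,Y)$ with $\theta$ in this interval, one of the following holds for some $|a|\le C_0$:*

- *(A) $\partial_\theta\Sigma+a\,\partial_d\Sigma=0$;*
- *(B) $|\Sigma_{j+1}-2\Sigma_j|\ge c_0$, $\ \partial_\theta\Sigma\in\mathbb Re_j$, and $\ \partial_\theta\Sigma+a\,\partial_d\Sigma\in\mathbb Re_{j+1}$.*

*Here $\partial_d$ is the derivative in $Y$ along $d$.*

**Theorem 4.** *Let $m\ge2$ and $r\ge1$. There are a $\mathcal C^\infty$ system with $m$ inputs, of dimension depending on $m$ and $r$, and a family of $\mathcal C^2$ functions satisfying Assumptions 1 and 2, such that the family is $(m-2)$-strict, $r$-transversal, and $r$-invariant, but $S$ is not controlled invariant.*

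*Proof.* Fix $q>\max\{m,r\}$.

*Step 1: Repeating the cycle.* Let $\nu_0\ge3$ be a large integer. For integers $\nu\ge\nu_0$ and $\frac1{\nu+1}\le\xi\le\frac1\nu$, define
$$\theta=L\Big(\nu+1-\frac1\xi\Big),\qquad\sigma(\xi,Y)=\kappa^{-3\nu}\Sigma(\theta,\kappa^\nu Y).$$
Put $\sigma=\Sigma_\infty$ for $\xi\le0$, and let $\sigma$ be independent of $\xi$ for $\xi\ge1/\nu_0$.

The pieces fit together by Lemma 5(a),(b). On the $\nu$th interval, $\sigma-\Sigma_\infty$ and its derivatives up to order two are $O(\nu^4\kappa^{-\nu})$, uniformly in $Y$. Hence $\sigma\in\mathcal C^2$. We have $\sigma(0,0)=0$, and $\sum_j\sigma_j>0$ for $\xi>0$.

Choose a smooth $\beta_0:[0,L]\to[0,1]$ that vanishes near the integers and equals one wherever $\partial_\theta\Sigma(\theta,\cdot)\not\equiv0$. Put $\beta(\xi)=\kappa^{-\nu/2}\beta_0(\theta)$ on the $\nu$th interval, and $\beta=0$ elsewhere. Let $d$ and $j$ be the data associated with $\theta$ in Lemma 5(c). Then $\beta d$ and $\beta e_j$ are $\mathcal C^\infty$ functions of $\xi$.

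*Step 2: The system and the sets.* Let $\chi:\mathbb R\to[0,1]$ be smooth, zero for $\xi\le\frac12$, and one for $\xi\ge\frac23$. On $\mathbb R\times\mathcal Y\times\mathbb R^q$, with $u=(u_1,u_2,u')\in[-1,1]^m$, consider
$$\dot\xi=1-\xi,\qquad\dot Y=-\chi Y+\beta d\,u_1,\qquad\dot z=-\chi z+\beta e_ju_2+Bu'.$$
Here $B\in\mathbb R^{q\times(m-2)}$ is chosen so that $B^\top$ is injective on the span of any $m-2$ of the vectors $e_i$ and $e_{i+1}-2e_i$. A generic matrix has this property, and it may be scaled arbitrarily. The term $Bu'$ is absent if $m=2$.

Let $\gamma$ be smooth, zero for $\xi\le\frac13$, and one for $\xi\ge1$, with $\gamma'>0$ in between. Put
$$w=(Y,z),\qquad\varrho=(1-\xi)^2+\|w\|^2-2,\qquad\Psi=\varrho_+^3.$$
With $\ell_i=z_i+\sigma_i$ and $\ell_i'=z_{i+1}-2z_i$, the $2q$ barrier functions are
$$h_i=\ell_i+\Psi-M\gamma(\xi),\qquad h_i'=\ell_i'+\Psi-M\gamma(\xi).$$
We write $h,\ell$ for any corresponding pair. We will choose $M$ first, and then $\nu_0$ and the scale of $B$. Independently of these choices,
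$$|\ell|+|\langle\nabla_w\ell,w\rangle|\le C(1+\|w\|^3). \tag{13}$$
All sets $\{h\le0\}$ therefore lie in a ball that does not depend on $\nu_0$ or $B$.

The origin belongs to $S$. A point of $S$ with $0<\xi\le\frac13$ would solve (12), which is impossible. Every trajectory from the origin thus leaves $S$ immediately. It remains to verify the three properties of the family.

*Step 3: The region $\xi\ge\frac12$.* With $u=0$, (13) gives
$$\dot h\le\chi\big[C(1+\|w\|^3)-6\varrho_+^2\|w\|^2\big]-6\varrho_+^2(1-\xi)^2-M\gamma'(\xi)(1-\xi).$$
The bracket is bounded above, so $\dot h<0$ for $\frac12\le\xi\le\frac23$ when $M$ is large.

For $\xi\ge\frac23$, the right side is at most $C(1+\|w\|^3)-6\varrho_+^2(\varrho+2)$. This is negative for large $\varrho$, since $\|w\|^2\le\varrho+2$. By (13), the equation $h=0$ forces $\varrho$ to be large when $M$ is large.

Fix $M$ accordingly. In this region, $u=0$ strictly decreases every barrier function that vanishes.

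*Step 4: The region $\xi\le\frac12$.* For large $\nu_0$ and small $B$, every input gives $\dot\varrho\le-\frac14$ on the part of the ball from Step 2 that lies in this region. Hence
$$\dot h\le\dot\ell-\tfrac34\Psi^{2/3}. \tag{14}$$
We claim that at each point some input with $u'=0$ gives $\dot h\le0$ for all vanishing barrier functions, with strict inequality if $\Psi>0$.

If $\partial_\xi\sigma=0$, take $u=0$. Otherwise $\xi$ lies in the $\nu$th interval for some $\nu$, and $\beta=\kappa^{-\nu/2}$. Apply Lemma 5(c) at $(\theta,\kappa^\nu Y)$, and put $u_1^*=\kappa^{-\nu/2}a\dot\theta$. Since $\dot\theta=O(\nu^2)$, this input is admissible for large $\nu_0$. It gives
$$\dot\sigma=\kappa^{-3\nu}\dot\theta\,(\partial_\theta\Sigma+a\,\partial_d\Sigma).$$
In case (A), $(u_1,u_2)=(u_1^*,0)$ makes every $\dot\ell$ zero, and (14) proves the claim.

In case (B), $u_1=0$ gives $\dot\sigma\in\mathbb Re_j$ with $\|\dot\sigma\|\le C\nu^2\kappa^{-3\nu}\le\beta$. We then have three choices:

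| $(u_1,u_2)$ | The only function $\ell$ that can increase |
|---|---|
| $(0,0)$ | $\ell_j$ |
| $(u_1^*,0)$ | $\ell_{j+1}$ |
| $(0,-1)$ | $\ell_j'$ |

If one of $h_j,h_{j+1},h_j'$ is nonzero, the corresponding row and (14) prove the claim. If all three vanish, then $\gamma=0$ gives
$$\sigma_{j+1}-2\sigma_j=\ell_{j+1}-2\ell_j-\ell_j'=2\Psi.$$
By (B), $\Psi\ge\frac{c_0}2\kappa^{-3\nu}$. With $u=0$, inequality (14) yields
$$\dot h\le C\nu^2\kappa^{-3\nu}-\tfrac34\big(\tfrac{c_0}2\big)^{2/3}\kappa^{-2\nu}<0$$
for large $\nu_0$. The claim is proved.

*Step 5: The three properties.* At points with $\xi\ge\frac12$ or $\Psi>0$, the set of all vanishing functions is strict, and hence transversal.

At the remaining points $\nabla\Psi=0$, so the $z$-gradients are $e_i$ and $e_{i+1}-2e_i$. A subfamily with fewer than $q$ members omits some $h_l'$. Define $v\in\mathbb R^q$ by $v_{l+i}=-3^i$ for $i=1,\dots,q$. This vector has negative inner product with every $z$-gradient other than that of $h_l'$. The family is therefore $(q-1)$-transversal. Steps 3 and 4, Lemma 1, and Theorem 1 show that it is $(q-1)$-invariant.

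Finally, consider at most $m-2$ functions that vanish at one of the remaining points. By the choice of $B$, the convex hull of the images of their $z$-gradients under $B^\top$ misses the origin. Some admissible $u'$ thus contributes a negative amount to each derivative. Adding it to the input from Step 4 proves $(m-2)$-strictness. ∎

### D. Consequences for Certificates

**Corollary 1.** *Let $m\ge1$ and $r,k\ge s\ge0$, and exclude the case in which $s=m-1$ and $r,k\ge m+1$. Then $(s,r,k)$ is sufficient for $m$ inputs if and only if*
$$s\ge m\qquad\text{and}\qquad k\ge m+1.$$
*In particular, $(1,2,k)$ is sufficient if and only if $m=1$ and $k\ge2$. If $m\ge3$, no triple $(1,r,k)$ is sufficient.*

*Proof.* Sufficiency is Theorem 2. If $k\le m$, use Example 2. If $s=m-1$ and $r\le m$, use Theorem 3 with $N>k$. If $s\le m-2$, use Theorem 4 with an order at least $\max\{r,k\}$. ∎

**Remark 1.** The optimization problem of [1] has the constraints $u\in\mathcal U$ and $\dot h_i(x,u)\le-\delta_ih_i(x)$, with the $\delta_i$ as decision variables. In Example 2 it is infeasible at $(a,0)\in S$, where $\sum_i\dot h_i>0$ for every input. So the feasibility assertion [1, Theorem 5] does not hold as stated.

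The tangent cone formula [1, Lemma 7] also fails under pairwise transversality. In Theorem 3 with $m\ge2$, the direction of increasing $\xi_1$ is tangent to every $S_i$ at the origin, but not to $S$.

Assuming feasibility does not restore invariance. By Lemma 1 and Helly's theorem, the problem is feasible throughout $S$ for every $(m+1)$-invariant family, including those of Theorem 3. These examples do not contradict the invariance statements of [1] that assume a feasible input set with nonempty interior.

## V. Conclusion

We proved that strictness of order $m$ and controlled invariance of order $m+1$ certify an intersection of arbitrarily many compact sets with $\mathcal C^{1,1}$ barrier functions, and that both orders are optimal. Lowering the order of strictness by one destroys every bound on the size of the subfamilies that must be checked, even under transversality of order $m$. Lowering it by two does so under transversality of any fixed order. We have not decided the remaining case, in which strictness has order $m-1$ and both transversality and invariance have order at least $m+1$.

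## VI. Appendix

*Proof of Lemma 5.* We specify $\Sigma(\theta,\cdot)$ by a pair $(G_\theta,T_\theta)$, consisting of a positive function on $\mathcal Y$ and a diffeomorphism of $\mathcal Y$, through
$$\Sigma(\theta,T_\theta(y))=y+G_\theta(y)\mathbf 1. \tag{15}$$
Then $\sum_j\Sigma_j=qG_\theta>0$.

*The endpoints.* Let $T$ be a smooth radial diffeomorphism that equals the identity for $\|y\|\le4$ and a positive multiple of $\|y\|^{-2/3}y$ for $\|y\|\ge5$. Let $G=\varepsilon G^*$, where $G^*$ is smooth, positive, and equal to $\|y\|$ for $\|y\|\ge1$. For $1<\kappa^3\le2$, put
$$\widetilde G(y)=\kappa^3G(y/\kappa^3),\qquad\widetilde T(y)=\kappa T(y/\kappa^3).$$
We will pass from $(G,T)$ to $(\widetilde G,\widetilde T)$, which gives the scaling identity in (a).

The difference $\widetilde G-G$ is supported in $\|y\|\le2$, and $\widetilde T-T$ is supported in $\|y\|\le10$. Both tend to zero in $\mathcal C^1$ as $\kappa\to1$.

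*A partition of unity.* The hyperplanes $\{v\in\mathbb R^q:v_{j+1}=2v_j\}$ have only the origin in common, and $y+G(y)\mathbf 1$ never vanishes. We can therefore choose smooth, compactly supported functions $\chi_j\ge0$ that sum to one on $\|y\|\le2$, such that $y+G(y)\mathbf 1$ avoids the $j$th hyperplane on $\operatorname{supp}\chi_j$. They do not depend on $\kappa$. Put
$$G^j=G+(\chi_1+\dots+\chi_j)(\widetilde G-G).$$
These functions are positive, $G^0=G$, and $G^q=\widetilde G$.

*The moves.* Let $\zeta$ be a smooth cutoff equal to one for $\|y\|\le3$ and zero for $\|y\|\ge4$. Let $d_j=e_j-\mathbf 1/q\in\mathcal Y$. For $j=1,\dots,q$ in turn, perform the following three moves, each with $\tau$ running from $0$ to $1$:

1. $\big(G^{j-1},\ T-\tau q\zeta G^{j-1}d_j\big)$;
2. $\big(G_\tau,\ T-q\zeta G_\tau d_j\big)$, where $G_\tau=(1-\tau)G^{j-1}+\tau G^j$;
3. $\big(G^j,\ T-(1-\tau)q\zeta G^jd_j\big)$.

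These moves end at $(\widetilde G,T)$. Next, fix a basis of $\mathcal Y$ and replace the components of $T$ by those of $\widetilde T$, one at a time, by linear interpolation. There are $L=4q-1$ moves in total. Assign each a unit interval of $\theta$, on which $\tau$ is smooth and constant near the endpoints.

Choose $\varepsilon$ small, and then $\kappa$ close to one. Every $T_\theta$ is then $\mathcal C^1$-close to $T$ and agrees with it outside a fixed ball. It is a proper local diffeomorphism of $\mathcal Y$, and hence a diffeomorphism. So (15) defines a smooth map $\Sigma$.

For large $Y$, we have $\Sigma=y+\varepsilon\|y\|\mathbf 1$, where $y$ is a fixed multiple of $\|Y\|^2Y$. This expression is homogeneous of degree three and of class $\mathcal C^2$. This proves (a) and (b).

*Verification of (c).* In every move other than those of type 2, $G_\theta$ is constant in $\theta$. Moreover $\partial_\theta T_\theta(y)=a(\theta,y)d$ for a fixed vector $d$ and a bounded scalar $a$. Differentiating (15) gives (A), and the index $j$ may be chosen arbitrarily.

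In the $j$th move of type 2, take $d=e_{j+1}-e_j$, and let $y=T_\theta^{-1}(Y)$. If $y\notin\operatorname{supp}(G^j-G^{j-1})$, then $\partial_\theta G_\theta(y)=0$ and $\partial_\theta T_\theta(y)=0$. So (A) holds with $a=0$.

Otherwise $\|y\|\le2$ and $y\in\operatorname{supp}\chi_j$. By compactness, for $\kappa$ close to one there is a uniform bound $|\Sigma_{j+1}-2\Sigma_j|\ge c_0>0$ at these points. Near $y$ we have $T_\theta(y)=y+G_\theta(y)\mathbf 1-qG_\theta(y)e_j$, so
$$\Sigma(\theta,Y)=Y+\eta(\theta,Y)e_j,\qquad\eta=qG_\theta\circ T_\theta^{-1}.$$
Consequently,
$$\partial_\theta\Sigma=(\partial_\theta\eta)e_j,\qquad\partial_d\Sigma=e_{j+1}-(1-\partial_d\eta)e_j.$$
For small $\varepsilon$ and $\kappa-1$ we have $|\partial_d\eta|\le\frac12$. The bounded coefficient $a=\partial_\theta\eta/(1-\partial_d\eta)$ then gives (B). ∎

## References

[1] J. Usevitch, K. Garg, and D. Panagou, "Strong invariance using control barrier functions: A Clarke tangent cone approach," arXiv:2004.03733, 2020. Statement numbers refer to the arXiv text.

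[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, 2017.

[3] P. Glotfelter, J. Cortés, and M. Egerstedt, "Nonsmooth barrier functions with applications to multi-robot systems," *IEEE Control Systems Letters*, vol. 1, no. 2, 2017.

[4] X. Xu, "Constrained control of input–output linearizable systems using control sharing barrier functions," *Automatica*, vol. 87, 2018.

[5] X. Tan and D. V. Dimarogonas, "Compatibility checking of multiple control barrier functions for input constrained systems," arXiv:2209.02284, 2022.

[6] M. H. Cohen, E. Lavretsky, and A. D. Ames, "Compatibility of multiple control barrier functions for constrained nonlinear systems," arXiv:2509.04220, 2025.

[7] S. S. Mousavi, X. Tan, and A. D. Ames, "From vertices to convex hulls: Certifying set-wise compatibility for CBF constraints," arXiv:2601.12885, 2026.

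[8] J. Breeden and D. Panagou, "Compositions of multiple control barrier functions under input constraints," arXiv:2210.01354, 2022.

[9] M. Maghenem and R. G. Sanfelice, "Sufficient conditions for forward invariance and contractivity in hybrid inclusions using barrier functions," *Automatica*, vol. 124, 2021; arXiv:1908.03980.

[10] L. Danzer, B. Grünbaum, and V. Klee, "Helly's theorem and its relatives," *Proc. Symposia in Pure Mathematics*, vol. 7, 1963.

[11] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

[12] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[13] B. S. Goh, "Necessary conditions for singular extremals involving multiple control variables," *SIAM J. Control*, vol. 4, 1966.

[14] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Analysis*, vol. 7, 1983.
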